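# An algebraic-geometric approach to locality from the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian on $n$ qubits is $k$-local if each of its terms acts on at most $k$ qubits. Its spectrum is a list of numbers with no record of which state each belongs to. Cotler, Penington and Ranard proposed that this list nevertheless determines a generic local Hamiltonian up to the obvious symmetries. Their argument is conditional on examples that were obtained numerically for small systems. We prove the statement for every $k\ge2$ and all sufficiently large $n$. As in linear regression without correspondences, power sums eliminate the unknown labeling, and initial forms control the dimension of the relevant variety. We show that the power-sum map has maximal rank outside codimension two. Generic uniqueness then follows from a single suitable example, which we construct.

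**Index Terms:** locality from the spectrum, inverse eigenvalue problems, linear regression without correspondences, power sums, initial forms

## 1 Introduction

Since the work of Ambarzumian and Borg, inverse spectral theory has asked how much of an operator can be read from its eigenvalues. In many-body physics, the structure one most wants to read off is the division into subsystems and the interactions between them.

Let $X_i,Y_i,Z_i$ be the Pauli matrices acting on the $i$th factor of $(\mathbb C^2)^{\otimes n}$, and set $m=2^n$. A *Pauli string of weight $j$* is a product of Pauli matrices on $j$ distinct qubits. The space $S$ of *$k$-local Hamiltonians* is the real span of the strings of weight at most $k$. These are orthonormal for $\langle A,B\rangle=\operatorname{Tr}(AB)/m$.

### 1.1 Locality From the Spectrum

Let $G$ be the compact group of maps of $S$ generated by one-qubit unitary conjugations, permutations of the qubits, and transposition. It preserves spectra. A *dual* of $H\in S$ is an $H'\in S\setminus GH$ with the same eigenvalues as $H$, counted with multiplicity.

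**Problem 1** ([2]). *Fix $k$ and let $n$ be large. Is it true that almost every $H\in S$ has no dual?*

### 1.2 Prior Art

Cotler, Penington and Ranard [2] showed that generic finiteness of the number of inequivalent duals follows from a rank condition at one Hamiltonian. They also reduced generic uniqueness to an example having no duals even among complex, non-Hermitian local operators. They tested these hypotheses numerically on small spin chains. The conclusion underlies proposals to derive spatial structure from a spectrum [3], and approximate versions have been studied numerically [4]. We know of no unconditional proof for all large $n$, even of finiteness for $k=2$. Finiteness questions of the same kind have been studied for diagonal perturbations of a matrix [5] and for tensors [6].

If $H$ is known to be diagonal, its spectrum is a shuffled linear function of its coefficients. This is linear regression without correspondences. Tsakiris, Peng, Conca, Kneip, Shi and Choi [1] eliminate the permutation in that problem by power sums, and obtain the dimension of the resulting variety from its initial forms. We use both ideas. Their design matrix is generic, whereas $S$ is a fixed and highly structured space, so their regular-sequence argument is unavailable here.

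### 1.3 Contributions

We answer Problem 1 affirmatively for every $k\ge2$, and show that recovery is Lipschitz stable. No numerical computation is used. The threshold $n_0(k)$ supplied by the proof is very large. We do not treat subclasses of $S$ such as nearest-neighbor chains.

## 2 Theoretical Contributions

Throughout, $k\ge2$ is fixed and $n\ge n_0(k)$. Auxiliary facts about polynomials on the cube are proved in the appendices.

### 2.1 Genericity and Well-Posedness

A property is *generic* if it holds outside a proper algebraic subset. We use the standard facts on semialgebraic sets [11] freely.

Index the common eigenbasis of the $Z_i$ by $\Omega=\{\pm1\}^n$, and call the coordinates of $z\in\Omega$ *spins*. Write $z_M=\prod_{i\in M}z_i$. The diagonal elements of $S$ are the real functions in $\mathcal P_k$, where $\mathcal P_d$ is the span of the $z_M$ with $|M|\le d$.

**Example 1.** Let $k$ be even, and let $\pi_i:\Omega\to\Omega$ replace $z_j$ by $z_iz_j$ for every $j\ne i$. Substituting $z_0z_j$ for each $z_j$ identifies $\mathcal P_k$ with the even polynomials of degree at most $k$ in $z_0,\dots,z_n$. It turns $\pi_i$ into the exchange of $z_0$ and $z_i$. Thus every diagonal $D\in S$ is isospectral to $D\circ\pi_i\in S$. For instance, $Z_1Z_2$ is a dual of $Z_2$. So Problem 1 needs the words "almost every".

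### 2.2 Eliminating the Eigenbasis via Symmetric Polynomials

Two elements of $S$ are isospectral exactly when they have the same image under
$$p(H)=(\operatorname{Tr}H,\operatorname{Tr}H^2,\dots,\operatorname{Tr}H^m).$$
This polynomial map is proper on $S$, because its second coordinate is $m\|H\|^2$.

Let $\mathfrak g\cong\mathfrak{su}(2)^n$ be the Lie algebra of $G$, and put $s=\dim S-3n$. A Hamiltonian with infinite stabilizer is equivalent to one commuting with some $\sum t_iZ_i\ne0$. There are finitely many such commutants in $S$. Each has codimension at least
$$2n+2(n-1)\ge 3n+2.\tag{1}$$
Indeed, if $t_i\ne0$, then the $2n$ directions $X_i,Y_i,X_iZ_j,Y_iZ_j$ are excluded. For each $j\neq i$ two more are excluded, since one of $t_i\pm t_j$ is nonzero.

Hence generic orbits have dimension $3n$, and $\operatorname{rank}dp\le s$ on all of $S_{\mathbb C}=S\otimes\mathbb C$. Call $H$ *regular* if this rank is $s$.

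### 2.3 Main Results

#### 2.3.1 Exact data

**Theorem 1.** *The non-regular points form an algebraic subset of $S_{\mathbb C}$ of codimension at least two.*

**Theorem 2.** *A generic $H\in S$ has no dual. That is, every $k$-local Hamiltonian with the spectrum of $H$ is obtained from $H$ by one-qubit unitaries, a permutation of the qubits, and possibly transposition.*

#### 2.3.2 Corrupted data

Let $\operatorname{spec}H\in\mathbb R^m$ be the sorted list of eigenvalues.

**Theorem 3.** *For generic $H\in S$ there is a constant $c_H$ such that every $H'\in S$ satisfies*
$$\operatorname{dist}(H',GH)\le c_H\|\operatorname{spec}H'-\operatorname{spec}H\|_2.$$

### 2.4 Proofs

Below, *bounded* means bounded in terms of $k$ alone.

#### 2.4.1 Initial forms of the eigenvalues

Let $z^F$ be $z$ with the spins in $F$ flipped. Every $V\in S_{\mathbb C}$ splits as $\sum_{|F|\le k}V_F$, where $V_F$ has entries only in the positions $(z^F,z)$. Once the spins in $F$ are fixed, $V(z^F,z)$ is a polynomial of degree at most $k-|F|$ in the others. We speak of the *diagonal*, *single-flip* and *multi-flip* parts according as $|F|=0$, $|F|=1$ or $|F|\ge2$.

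Let $B_i$ be the space of polynomials of degree at most $k-1$ in the spins other than $z_i$. A single-flip operator $W$ is given by $W(z^i,z)=w_i^{z_i}(z)$ with $w_i^\pm\in B_i$. If $W$ is Hermitian, then
$$W=\sum_i(\alpha_iX_i+\beta_iY_i),\qquad w_i^\pm=\alpha_i\pm\sqrt{-1}\,\beta_i,$$
with real $\alpha_i,\beta_i\in B_i$. For $\tau\in\{\pm1\}^n$, define $W^\tau$ by exchanging $w_i^+$ and $w_i^-$ whenever $\tau_i=-1$.

For diagonal $D$, put $\ell_F(z)=D(z)-D(z^F)$. Then $\ell_i=2z_ig_i$ with $g_i=\partial D/\partial z_i\in B_i$, and $[\mathfrak g,D]$ is spanned by the $g_iX_i$ and $g_iY_i$.

A simple eigenvalue $D(z)$ extends to an analytic function $\lambda_z$ near $D$. We need three consequences of the Rayleigh–Schrödinger series [7].

First, for diagonal $\delta$ and off-diagonal $V$,
$$\lambda_z(D+\delta+V)=D(z)+\delta(z)+Q_D(V)(z)+O\big(\|V\|^2(\|\delta\|+\|V\|)\big),\tag{2}$$
where
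$$Q_D(V)(z)=\sum_{F\ne\emptyset}\frac{V(z,z^F)V(z^F,z)}{\ell_F(z)}.$$

Second, the right and left eigenvectors of $D+\varepsilon W$ have $z^A$-components $\varepsilon^{|A|}(\psi_A^\pm+O(\varepsilon))$, where
$$\psi^\pm_A(z)=\sum_{(i_1,\dots,i_a)}\ \prod_{j=1}^a\frac{w_{i_j}^{\pm z_{i_j}}(z^{A_j})}{\ell_{A_j}(z)}.$$
The sum is over the orderings of $A$, and $A_j=\{i_1,\dots,i_j\}$. So at $D+\varepsilon W$, locally uniformly in $(D,W)$,
$$d\lambda_z(V_F)=\varepsilon^{|F|}\big(\varphi_{V_F}(z)+O(\varepsilon)\big),\qquad \varphi_{V_F}(z)=\sum_{A\sqcup B=F}V(z^B,z^A)\,\psi_A^+\psi_B^-.\tag{3}$$
Set $\varphi_V=\sum_F\varphi_{V_F}$.

Third,
$$\lambda_z(D+\varepsilon W^\tau)-\lambda_z(D+\varepsilon W)=\varepsilon^4\chi_\tau(z)+O(\varepsilon^5),\qquad \chi_\tau=\sum_{i<j,\ \tau_i\ne\tau_j}\frac{z_iz_j\,\omega_{ij}\omega_{ji}}{\ell_i\ell_j\ell_{\{i,j\}}},\tag{4}$$
with $\omega_{ij}(z)=w_i^+(z)w_i^-(z^j)-w_i^-(z)w_i^+(z^j)$. Indeed, walks that retrace their steps contribute only products $w_i^+w_i^-$, which do not depend on $\tau$. Up to order four, the only other closed walks are the two circuits of each square $z,z^i,z^{\{i,j\}},z^j$. Their contributions give (4).

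#### 2.4.2 Independence of the initial forms

We first construct a sparse family on which these functions can be separated. Take $3\rho$ disjoint $k$-sets of powers of $10$, with $\rho$ large in terms of $k$. Divide them into three groups of $\rho$. Their translates in $\mathbb Z/n$ form three classes $E_0,E_+,E_-$ of edges of a hypergraph on the qubits. For large $n$, uniqueness of decimal expansions shows that:

- two edges share at most one vertex;
- two vertices have at most $2k$ common neighbors;
- each vertex lies in at least $\rho$ edges of each class.

Write $N(F)$ for the set of neighbors of vertices of $F$. A *petal at $i$* is a set $e\setminus\{i\}$ with $i\in e$, and its *sign* is $z_{e\setminus\{i\}}$. The petals at $i$ are disjoint. Let $\mathcal L$ be the complex linear space of pairs $(D,W)$ with
$$D=\sum_ih_iz_i+\sum_{e\in E_0}J_ez_e,\qquad w_i^\pm=\sum_{e\in E_\pm,\ e\ni i}a_{e,i}\,z_{e\setminus\{i\}}.$$

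Fix a nonconstant $\tau$ and consider relations
$$f+\sum_{1\le|F|\le k}\frac{q_F}{\ell_F}+\varphi_C+\gamma\chi_\tau=0.\tag{5}$$
Here $f\in\mathcal P_{2k}$, $C$ is multi-flip, and $\gamma\in\mathbb C$. Each $q_F$ has degree at most $d_F$ in the spins outside $F$, where $d_F=2k-2$ for $|F|=1$ and $d_F=2k-3$ otherwise. Call the relation *trivial* if $C=0$, $\gamma=0$, and each $q_F$ equals $\ell_Fr_F$ with $r_F$ of degree at most $d_F-k+1$ in the spins outside $F$.

**Lemma 1.** *There is $T=T(k)$ such that the following hold for $(D,W)\in\mathcal L$ when $\rho$ is large.*

*(a) Suppose that $h=0$, that the $J_e,a_{e,i}$ are algebraically independent over $\mathbb Q$, and that some edge of $E_+$ contains vertices $i_0,j_0$ with $\tau_{i_0}\ne\tau_{j_0}$. Then every relation (5) on $\Omega$ is trivial.*

*(b) Suppose that at most one of the $J_e,a_{e,i}$ vanishes, and that no $\ell_F$ has a zero in some Hamming ball of radius $T$. Then every relation (5) on that ball with $\gamma=0$ and $q_F=0$ for $|F|\ge2$ is trivial.*

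*Proof.* Let $z^0$ be the center of the ball, or any point in case (a). Call a function *$F$-local* if it is a sum of products of an element of $\mathcal P_{2k}$ with a function of the spins in $F\cup N(F)$. The functions $q_F/\ell_F$ and $\varphi_{C_F}$ are $F$-local, as is the summand of $\chi_\tau$ indexed by a pair $F$. Put $t=k(2k+1)+2k+1$. The bound on common neighbors gives:

> $(*)$ If $i\notin F'$, an $F'$-local function has degree less than $t$ in the spins of $N(i)$.

We treat the sets $F$ in order of decreasing size. In case (a), $\{i_0,j_0\}$ is treated first among the pairs. When we reach $F$, every term of (5) not indexed by $F$ either lies in $\mathcal P_{2k}$ or is $F'$-local for some $F'\not\supseteq F$.

Call a petal at $i\in F$ *free* if it avoids $F\cup N(F\setminus\{i\})$ and its coefficient is nonzero. All but boundedly many petals at $i$ are free. A free petal is disjoint from every other edge meeting $F$.

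*Step 1: $C_F=0$ for $|F|\ge2$.* Fix the spins in $F$ at their values in $z^0$. If $C_F\ne0$, then for some partition $F=A\sqcup B$ the polynomial $v=C(z^B,z^A)$ contains a monomial $z_M$. At each $i\in F$, select the following free petals avoiding $M$:

- one *probe*, from $E_{z_i}$ if $i\in A$ and from $E_{-z_i}$ if $i\in B$;
- $t+t'$ petals from $E_0$, where $t'$ is a constant fixed below.

The average of $v$ over the selected spins is a nonzero polynomial of degree at most $k$. Freeze the unselected spins at a point within distance $k$ of $z^0$ where this average is nonzero. For $T$ large, the resulting subcube lies in the ball.

Average (5) conditionally on the signs of the selected petals. Then take finite differences in all the probe signs, and in $t$ of the $E_0$-signs at each $i\in F$. By $(*)$, this annihilates all terms not indexed by $F$. It also annihilates $q_F/\ell_F$, since $\ell_F$ does not involve the probes and $d_F<|F|(k-1)$.

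The entries of $C_F$ have degree less than $k-1$, so conditional averaging turns them into constants. Only the partition $(A,B)$ in (3) involves all the probes. What survives is therefore a nonzero multiple of the iterated difference of $R=R_AR_B$, where
$$R_A=\sum_{\text{orderings of }A}\ \prod_j\frac1{\ell_{A_j}}.$$

Put $x_i=\ell_i$. On our subcube, $\ell_{A'}-\sum_{i\in A'}x_i$ is constant for each $A'\subseteq F$. So $R$ is a rational function of $(x_i)_{i\in F}$ whose leading form at infinity is $\prod_i1/x_i$. A selected $E_0$-sign at $i$ shifts $x_i$ alone, by a nonzero amount. No mixed derivative of the leading form vanishes identically. Hence the iterated difference is a nonzero rational function, and its numerator has bounded degree independent of $t'$.

The remaining signs let the $x_i$ range over a grid with at least $t'+1$ values in each coordinate, and the numerator vanishes on this grid. Taking $t'$ larger than its degree gives a contradiction.

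For $F=\{i_0,j_0\}$ we must first show that $\gamma=0$. Apply the same operation with both probes from $E_-$. If $e\in E_+$ is the edge containing $F=\{i,j\}$, then
$$\ell_F=x_i+x_j,\qquad \omega_{ij}=2a_{e,i}z_{e\setminus\{i\}}w_i^-,$$
and similarly for $\omega_{ji}$. So $R$ is replaced by
$$\frac{c}{x_ix_j}+\frac{c'\gamma}{x_ix_j(x_i+x_j)},\qquad c'\ne0.$$
Both fractions have all their mixed derivatives nonzero on the positive quadrant, and their degrees differ. The same argument therefore gives $\gamma=0$.

*Step 2: $q_F=\ell_Fr_F$ with $r_F$ of bounded degree.* First let $F=\{i\}$. By (5) and $(*)$, the function $q_i/\ell_i$ agrees on the ball with a function of degree less than $t$ in $N(i)$. Its degree outside $\{i\}\cup N(i)$ is at most $2k$. Expanding in iterated differences at $z^0$, we see that it agrees on the ball with a polynomial $r_i$ of degree at most $t+2k$. For $T\geq t+3k$, the polynomial $q_i-\ell_ir_i$ has degree at most $T$ and v
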